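\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Fix}{Fix}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\one{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}

\title{Nash equilibria of quasisupermodular games\\ on incomplete lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a quasisupermodular game with real payoffs whose best response sets are nonempty complete lattices. We prove that its Nash equilibria form a nonempty complete lattice as soon as the strategy lattices have countable interpolation. Every lattice without that property carries such a game with no equilibrium. On bounded $\sigma$-complete lattices, upper semicontinuity in own strategy along monotone sequences suffices for existence. The versions for chain-valued payoffs extend theorems of Zhou and Yu.
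\end{abstract}

{\small\textbf{\textit{Keywords---}} Quasisupermodular games, Nash equilibrium, Interpolation property, Tarski fixed point theorem}

\section{Introduction}

In a quasisupermodular game, the strategy sets are lattices, and a player's best responses rise when the opponents' strategies rise. The defining conditions, due to Milgrom and Shannon \cite{MS}, are ordinal. They make sense for payoffs in any chain, although the real line is the usual choice.

For supermodular games, Milgrom and Roberts \cite{MR} obtain extremal equilibria under order-theoretic hypotheses, and Veinott \cite{Vei} and Zhou \cite{Zhou} show that the equilibria form a complete lattice. Calciano \cite{Cal} treats the quasisupermodular case under topological hypotheses. Yu \cite[Theorem 6.8]{YuQ} removes the topology: the equilibria form a nonempty complete lattice if the strategy lattices are complete and the upper level sets of the payoffs, in own strategy, are closed under suprema and infima of all nonempty chains. In subsequent work, Yu relaxes quasisupermodularity and the condition on level sets \cite[Theorem 4.11]{YuG}, and proves fixed point theorems by which it is enough that each best response set be a nonempty complete lattice in its own order (\cite[Theorem 1.3]{YuZ}, \cite[Theorem 1.8]{YuO}). Che, Kim and Kojima \cite{CKK} go in another direction. They weaken the lattice property and keep chain-completeness.

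All these results assume that arbitrary chains of strategies have suprema and infima. This looks unavoidable, because Davis \cite{Dav} shows that Tarski's fixed point theorem \cite{Tar} fails on every incomplete lattice. Yet it excludes natural strategy sets, such as the Borel functions $[0,1]\to[0,1]$ with the pointwise order. Such $\sigma$-complete lattices have been handled by iterating best responses countably many times. That method uses continuity with respect to the opponents' strategies, or order continuity of the correspondence (\cite{VZ,BORW}).

We show that completeness can be dropped with no continuity in the opponents' strategies, and we determine what must replace it. A lattice has \emph{countable interpolation} if, whenever a countable set lies below another countable set, some element lies between them. This is weaker than $\sigma$-completeness. For quasisupermodular games with real payoffs and any set of players, we prove the following.
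\begin{itemize}
\item If the strategy lattices have countable interpolation and the best response sets are nonempty complete lattices, then the equilibria form a nonempty complete lattice (Theorem \ref{thm:main}).
\item On every nonempty lattice without countable interpolation, some two-player supermodular game has unique best responses and no equilibrium (Theorem \ref{thm:converse}).
\item If the strategy lattices are bounded and $\sigma$-complete, and the payoffs are upper semicontinuous in own strategy along monotone \emph{sequences}, then an equilibrium exists. The equilibria form a complete lattice if, in addition, no player has two distinct comparable strategies that always give that player equal payoffs (Theorem \ref{thm:order}).
\end{itemize}
The theorems are proved for payoffs in arbitrary chains. ``Countable'' then becomes ``of cardinality less than $\kappa$'', where $\kappa$ is a regular cardinal such that the payoff chains contain no strictly monotone sequence of length $\kappa$. Large $\kappa$ gives back \cite[Theorem 6.8]{YuQ} and \cite[Theorem 4.11]{YuG}.

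There is no conflict with Davis's theorem, because not every increasing map is a best response for real payoffs. Single crossing prevents best responses from changing too often along a chain (Lemma \ref{lm:equiv}). We combine this with a transfinite iteration in which a player moves only when forced to. Transfinite iteration is a familiar route to Tarski's and Zhou's theorems \cite{Ech}. The use of a real function to keep a well-ordered chain countable is also classical; see \cite{CH} for arguments of this kind.

Section \ref{sec:int} collects facts on interpolation. Section \ref{sec:fix} proves a fixed point theorem on incomplete lattices, and Section \ref{sec:max} an existence theorem for maxima. They are applied to games in Section \ref{sec:game}. Section \ref{sec:sharp} shows that the hypotheses cannot be removed.

\section{Interpolation}\label{sec:int}

This section introduces the substitute for completeness. We use the axiom of choice freely. Throughout, $\kappa$ is an infinite regular cardinal, and a set is \emph{small} if its cardinality is less than $\kappa$. The main case is $\kappa=\aleph_1$, where small means countable. A \emph{$\kappa$-sequence} is a family indexed by the ordinals below $\kappa$. The words increasing, decreasing and monotone are meant in the weak sense.

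For subsets $A,B$ of a poset, $A\le B$ means that $a\le b$ for all $a\in A$ and $b\in B$. We write $A^\uparrow$ for the set of upper bounds of $A$. Subsets carry the induced order, and products carry the product order.

\begin{df}\label{df:int}
Let $P$ be a poset and $\lambda$ an infinite cardinal.
\begin{enumerate}
\item $P$ has \emph{$\lambda$-interpolation} if for all subsets $A\le B$ of cardinality less than $\lambda$, possibly empty, there is $c\in P$ with $A\le c\le B$.
\item $P$ is \emph{$\kappa$-directed upwards} (resp.\ \emph{downwards}) if it is nonempty and each small subset has an upper (resp.\ lower) bound in $P$.
\item $P$ is \emph{$\kappa$-complete} if each nonempty small subset has a supremum and an infimum. It is \emph{bounded} if it has a least and a largest element.
\item $P$ is \emph{$\kappa$-short} if it contains no strictly monotone $\kappa$-sequence.
\end{enumerate}
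\end{df}

Thus countable interpolation is $\aleph_1$-interpolation, and $\sigma$-complete means $\aleph_1$-complete. A nonempty $\kappa$-complete poset has $\kappa$-interpolation. A poset with $\kappa$-interpolation is $\kappa$-directed both ways, and in particular nonempty. A poset has $\lambda$-interpolation for all $\lambda$ exactly when it is a nonempty complete lattice, since an element between $A$ and $A^\uparrow$ is the supremum of $A$.

The chain $\R$ is $\aleph_1$-short, and every small poset is $\kappa$-short. By regularity of $\kappa$, a monotone $\kappa$-sequence in a $\kappa$-short poset is eventually constant.

\begin{eg}
The Borel subsets of $[0,1]$ form a bounded $\aleph_1$-complete lattice which is not complete. The lattice of subsets of $\N$ modulo finite sets is not even $\aleph_1$-complete. It still has $\aleph_1$-interpolation: if $\{a_n\}\le\{b_n\}$ modulo finite sets, then $\bigcup_n(a_n\cap b_0\cap\dots\cap b_n)$ lies between them.
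\end{eg}

\begin{lm}\label{lm:stab}
Let $P$ be $\kappa$-directed upwards (resp.\ downwards). Let $\psi$ be a map on $P$ that is eventually constant along every increasing (resp.\ decreasing) $\kappa$-sequence. Then there is $p_*\in P$ such that $\psi(p)=\psi(p_*)$ for all $p\ge p_*$ (resp.\ $p\le p_*$).
\end{lm}
\begin{proof}
Consider the upward case and suppose there is no such $p_*$. Start from any $p_0$, choose $p_{\alpha+1}\ge p_\alpha$ with $\psi(p_{\alpha+1})\ne\psi(p_\alpha)$, and at limit ordinals below $\kappa$ take an upper bound of the earlier terms. Along this $\kappa$-sequence, $\psi$ is not eventually constant. The downward case is dual.
\end{proof}

\begin{lm}\label{lm:short}
A $\kappa$-short poset with $\kappa$-interpolation is a nonempty complete lattice.
\end{lm}
\begin{proof}
Apply Lemma \ref{lm:stab} to the identity map. It shows that a subset which is $\kappa$-directed upwards has a maximal element, hence a largest one. The dual statement also holds. For small $X$, the set $X^\uparrow$ is $\kappa$-directed downwards by interpolation, so $\sup X$ exists. For arbitrary $X$, the suprema of its small subsets form a set which is $\kappa$-directed upwards. Its largest element is $\sup X$. Infima are obtained dually.
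\end{proof}

\section{A fixed point theorem}\label{sec:fix}

We now prove a version of the Veinott--Zhou theorem that needs no completeness of the domain. For a correspondence $F:T\to2^L$, put $F(T)=\bigcup_{t\in T}F(t)$ and $F^{-1}(u)=\{t\in T:u\in F(t)\}$.

\begin{df}
Let $T$ be a poset and $L$ a lattice. A correspondence $F:T\to 2^L$ is \emph{ascending} if $s\le t$, $u\in F(s)$ and $v\in F(t)$ imply $u\wedge v\in F(s)$ and $u\vee v\in F(t)$. It is \emph{$\kappa$-stationary} if $F^{-1}(u_\alpha)$ is eventually constant for every monotone $\kappa$-sequence $(u_\alpha)$ in $F(T)$.
\end{df}

\begin{thm}\label{thm:fix}
Let $\lambda\ge\kappa$. Let $S=\prod_{i\in N}S_i$ be a product of lattices with $\kappa$-interpolation. For each $i\in N$, let $F_i:S\to2^{S_i}$ be an ascending, $\kappa$-stationary correspondence whose values have $\lambda$-interpolation. Then
\[\Fix(F):=\{s\in S: s_i\in F_i(s)\text{ for all }i\in N\}\]
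has $\lambda$-interpolation. In particular, it is nonempty.
\end{thm}

We keep these hypotheses until the end of the section. For $X\subset S$, let $X_i$ be its projection to $S_i$. Since $X^\uparrow=\prod_i (X_i)^\uparrow$, interpolation in each factor gives:
\begin{equation}\label{eq:dir}
\text{if every $X_i$ is small, then $X^\uparrow$ is $\kappa$-directed downwards.}
\end{equation}
The set $X^\uparrow$ will stand in for the supremum of $X$, which may not exist. For $D\subset S$ that is $\kappa$-directed downwards, define
\[F_i[D]=\bigcup_{t\in D}\ \bigcap_{s\in D,\ s\le t}F_i(s).\]
If $D$ has a least element $s$, then $F_i[D]=F_i(s)$. Whether $u$ belongs to $F_i[D]$ depends only on $F_i^{-1}(u)$.

Call $a\in S_i$ \emph{absorbed on $D$} if $a\vee y\in F_i(s)$ for all $s\in D$ and $y\in F_i(s)$. Such an element is absorbed on every subset of $D$. As $F_i$ is ascending,
\begin{equation}\label{eq:abs}
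\text{$a$ is absorbed on $D$ if $a\in F_i[D]$, or if $a\in F_i(t)$ for some $t\le D$.}
\end{equation}
Indeed, in both cases each $s\in D$ lies above some $s'$ with $a\in F_i(s')$.

\begin{lm}\label{lm:key}
Fix $i\in N$, and let $D\subset S$ be $\kappa$-directed downwards. Let $A\subset S_i$ consist of elements absorbed on $D$, and let $V\subset D\cap\Fix(F)$. Assume $|A|,|V|<\lambda$ and $A\le V_i$. Then there is $c\in F_i[D]$ with $A\le c\le V_i$.
\end{lm}
\begin{proof}
Consider the poset
\[P=\{(s,u)\in D\times S_i: u\in F_i(s),\ A\le u\}.\]
It contains $(v,v_i)$ for each $v\in V$. We first prove the following.
\begin{quote}
$(*)$ Let $s\in D$ and $Y\subset P$, with $|Y|<\lambda$ and $s\le t$ for all $(t,u)\in Y$. Then $Y$ has a lower bound of the form $(s,w)\in P$.
\end{quote}
Let $B$ be the set of second coordinates of $Y$, and pick $y\in F_i(s)$. The elements $y\wedge u$ with $u\in B$ lie in $F_i(s)$, so they have a lower bound $z\in F_i(s)$. The elements $a\vee z$ with $a\in A$ lie in $F_i(s)$, so they have an upper bound $z'\in F_i(s)$. Now
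\[\{a\vee z:a\in A\}\le\{z'\wedge u:u\in B\},\]
and both sets are contained in $F_i(s)$. An element $w\in F_i(s)$ between them satisfies $A\le w\le B$. This proves $(*)$.

By $(*)$, the poset $P$ is $\kappa$-directed downwards. Since $F_i$ is $\kappa$-stationary, Lemma \ref{lm:stab} gives $(s_*,u_*)\in P$ such that
\begin{equation}\label{eq:const}
F_i^{-1}(u)=F_i^{-1}(u_*)\quad\text{for all $(s,u)\le(s_*,u_*)$ in $P$.}
\end{equation}
For $s\in D$ with $s\le s_*$, property $(*)$ yields $(s,w)\le(s_*,u_*)$ in $P$. Then $u_*\in F_i(s)$ by \eqref{eq:const}. Hence $u_*\in F_i[D]$.

For each $v\in V$, choose $(s_v,u_v)\in P$ below both $(s_*,u_*)$ and $(v,v_i)$. By \eqref{eq:const}, $u_v\in F_i(s_*)$, so $(s_*,u_v)\in P$. By $(*)$, these pairs together with $(s_*,u_*)$ have a lower bound $(s_*,c)\in P$. Then $A\le c\le V_i$. Finally $F_i^{-1}(c)=F_i^{-1}(u_*)$ by \eqref{eq:const}, so $c\in F_i[D]$.
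\end{proof}

A large set of fixed points is not covered by the interpolation property of $S$. The next lemma bounds it nevertheless.

\begin{lm}\label{lm:start}
Let $U\le V$ be subsets of $\Fix(F)$ of cardinality less than $\lambda$. For each $i\in N$ there is $a\in F_i(S)$, absorbed on $U^\uparrow$, with $U_i\le a\le V_i$.
\end{lm}
\begin{proof}
Let $Q$ be the set of pairs $(X,c)$, where $X\subset U$ is small, $c\in F_i[X^\uparrow]$ and $X_i\le c\le V_i$. Order it by inclusion in the first coordinate and by the order of $S_i$ in the second.

Let $Y\subset Q$ be small, and let $X$ be a small subset of $U$ that includes $X'$ for all $(X',c')\in Y$. By \eqref{eq:abs}, the elements of
\[A=X_i\cup\{c':(X',c')\in Y\}\]
are absorbed on $X^\uparrow$. Also $V\subset X^\uparrow$ and $A\le V_i$. By \eqref{eq:dir} and Lemma \ref{lm:key}, there is $c$ such that $(X,c)$ is an upper bound of $Y$ in $Q$. As $\kappa$ is regular, such an $X$ always exists, so $Q$ is $\kappa$-directed upwards.

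Lemma \ref{lm:stab} gives $(X_*,c_*)\in Q$ with $F_i^{-1}(c)=F_i^{-1}(c_*)$ for all $(X,c)\ge(X_*,c_*)$ in $Q$. For each $u\in U$, the previous paragraph provides $(X_*\cup\{u\},c_u)\in Q$ above $(X_*,c_*)$. Then $u_i\le c_u\le V_i$. Since $F_i^{-1}(c_u)=F_i^{-1}(c_*)$, the element $c_u$ lies in $F_i[X_*^\uparrow]$, so it is absorbed on $X_*^\uparrow$.

Apply Lemma \ref{lm:key} with $D=X_*^\uparrow$ and $A=\{c_u:u\in U\}$. We obtain $a\in F_i[X_*^\uparrow]$ with $U_i\le a\le V_i$. It is absorbed on $X_*^\uparrow$, which contains $U^\uparrow$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fix}]
Let $U\le V$ be subsets of $\Fix(F)$ of cardinality less than $\lambda$. Let $x^0\in S$ have the coordinates given by Lemma \ref{lm:start}, so that $U\le x^0\le V$. We extend it to an increasing sequence $(x^\alpha)$, indexed by the ordinals, with $x^\alpha\le V$. For $\alpha\ge1$, write
\[A_i^\alpha=\{x_i^\beta:\beta<\alpha\},\qquad D^\alpha=\{x^\beta:\beta<\alpha\}^\uparrow.\]
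We require for all $i\in N$ and $\alpha\ge1$:
\begin{enumerate}
\item[(a)] $A_i^\alpha$ is small;
\item[(b)] $x_i^\alpha\in F_i[D^\alpha]$;
\item[(c)] if $A_i^\alpha$ has a largest element and it lies in $F_i[D^\alpha]$, then $x_i^\alpha$ is that element.
\end{enumerate}

Suppose the terms before $\alpha$ have been constructed. The set $A_i^\alpha$ is a well-ordered subset of $F_i(S)$. If it is not small, list its first $\kappa$ elements in increasing order as $(a_\xi)_{\xi<\kappa}$. Given $\xi<\kappa$, let $\beta$ be the first index with $x_i^\beta=a_{\xi+1}$. Then $1\le\beta<\alpha$ and $a_\xi=\max A_i^\beta$. By (b) and (c) at stage $\beta$, the set $F_i[D^\beta]$ contains $a_{\xi+1}$ but not $a_\xi$. Thus $F_i^{-1}(a_\xi)\ne F_i^{-1}(a_{\xi+1})$ for all $\xi<\kappa$, contrary to stationarity. This proves (a) for every $i$.

By \eqref{eq:dir}, the set $D^\alpha$ is $\kappa$-directed downwards. It contains $V$, and it is contained in $U^\uparrow$ and in each $D^\beta$ with $1\le\beta<\alpha$. So the choice of $x^0$, condition (b) and \eqref{eq:abs} show that all elements of $A_i^\alpha$ are absorbed on $D^\alpha$. When (c) does not prescribe $x_i^\alpha$, Lemma \ref{lm:key} supplies $x_i^\alpha\in F_i[D^\alpha]$ with $A_i^\alpha\le x_i^\alpha\le V_i$. This completes the recursion.

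Since $S$ is a set, $x^{\alpha+1}=x^\alpha$ for some $\alpha$. The least element of $D^{\alpha+1}$ is $x^\alpha$, so (b) reads $x_i^\alpha\in F_i(x^\alpha)$ for all $i$. Hence $x^\alpha$ is a fixed point between $U$ and $V$.
\end{proof}

\begin{rk}
The iteration may have $\kappa$ or more steps. Only the number of moves in each coordinate is small. This is why $N$ can be arbitrary.
\end{rk}

\section{Existence of maximum}\label{sec:max}

To apply Theorem \ref{thm:fix} under hypotheses on payoffs, we need maximizers on incomplete lattices. Let $f:L\to C$ map a lattice to a chain, and write $[f\ge t]=\{x\in L:f(x)\ge t\}$.

\begin{df}[\cite{MS}, {\cite[Definition 2.1]{YuG}}]
The function $f$ is \emph{quasisupermodular} if, for all $x,y\in L$, the inequality $f(x)\ge f(x\wedge y)$ implies $f(x\vee y)\ge f(y)$, and likewise with both inequalities strict. It is \emph{weakly quasisupermodular} if, for all $x,y\in L$,
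\begin{align}
f(x\wedge y)<f(x)&\implies f(x\vee y)>\min\{f(x),f(y)\},\label{eq:w1}\\
f(x\vee y)<f(x)&\implies f(x\wedge y)>\min\{f(x),f(y)\}.\label{eq:w2}
\end{align}
\end{df}

The first property implies the second.

\begin{df}
Let $L$ be $\kappa$-complete. The function $f$ is \emph{upper $\kappa$-chain subcomplete} if each set $[f\ge t]$ contains the supremum and the infimum in $L$ of each of its nonempty small chains.
\end{df}

Without the word ``small'', this is the condition used in \cite{YuQ}. For $\kappa=\aleph_1$ and $C=\R$, it says that $\limsup_n f(x_n)\le f(x)$ whenever a sequence $(x_n)_{n\in\N}$ increases or decreases to $x$.

Theorem \ref{thm:max} reduces to \cite[Theorem 5.4]{YuQ} when $\kappa$ is large and $f$ is quasisupermodular. The proof there rests on a selection theorem that needs chain-complete level sets, so we argue differently.

\begin{thm}\label{thm:max}
Let $L$ be a nonempty $\kappa$-complete lattice and $C$ a $\kappa$-short chain. Let $f:L\to C$ be weakly quasisupermodular and upper $\kappa$-chain subcomplete. Then $\argmax f$ is nonempty, and it contains the supremum and the infimum in $L$ of each of its nonempty small subsets.
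\end{thm}
\begin{proof}
Call a monotone sequence $(x_\beta)_{\beta<\delta}$ \emph{improving} if $\delta<\kappa$ is a nonzero limit ordinal and $f(x_\beta)$ is strictly increasing in $\beta$. Its limit $x$, that is, its supremum or infimum, is also the limit of each tail. Hence $f(x)\ge f(x_{\beta+1})>f(x_\beta)$ for all $\beta<\delta$. This gives the following principle.
\begin{quote}
$(**)$ Let $X\subset L$ be nonempty and closed under limits of increasing (resp.\ decreasing) improving sequences. Then there is $x\in X$ with $f(y)\le f(x)$ for all $y\in X$ above (resp.\ below) $x$.
\end{quote}
Otherwise we could improve at each successor stage and pass to the limit at each limit stage. The values of $f$ would form a strictly increasing $\kappa$-sequence in $C$.

Put
\[G=\{x\in L: f(x\wedge y)\ge f(y)\text{ for all $y$ with }f(y)>f(x)\}.\]
Say that $x$ is \emph{upward optimal} if $f(y)\le f(x)$ for all $y\ge x$. Such an $x$ lies in $G$: if $f(y)>f(x)$ and $f(x\wedge y)<f(y)$, then \eqref{eq:w1} gives $f(x\vee y)>f(x)$. So $G$ is nonempty, by $(**)$ applied to $L$.

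Let $x$ be the limit of a decreasing improving sequence $(x_\beta)$ in $G$, and let $f(y)>f(x)$. Then $f(y)>f(x_\beta)$ for all $\beta$, so the elements $x_\beta\wedge y$ form a small chain in $[f\ge f(y)]$. Its infimum is $x\wedge y$. Hence $x\in G$. By $(**)$, we may now fix $x\in G$ with $f(z)\le f(x)$ for all $z\in G$ below $x$.

Suppose that $f(y)>f(x)$ for some $y\in L$. The set $X=\{z\le x:f(z)\ge f(y)\}$ contains $x\wedge y$ and is closed under limits of increasing improving sequences. Let $z\in X$ be given by the increasing case of $(**)$. If $w\ge z$ and $f(w)>f(z)$, then $f(x\wedge w)\ge f(w)$ because $x\in G$. Then $x\wedge w$ is an element of $X$ above $z$ with a larger value, which is impossible. Thus $z$ is upward optimal, so $z\in G$. But $z\le x$ and $f(z)>f(x)$, contrary to the choice of $x$. Therefore $x$ is a maximizer.

By \eqref{eq:w1} and \eqref{eq:w2}, $\argmax f$ is a sublattice. Let $(y_\beta)_{\beta<\mu}$ be maximizers, with $0<\mu<\kappa$. Induction on $\alpha$ shows that $\sup_{\beta<\alpha}y_\beta$ is a maximizer for $0<\alpha\le\mu$: successor steps use the sublattice property, and limit steps use a small chain. The same argument applies to infima.
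\end{proof}

\section{Nash equilibria of quasisupermodular games}\label{sec:game}

This section contains the main results. We allow weak quasisupermodularity, in order to cover the games of \cite[Theorem 4.11]{YuG} as well.

\begin{df}
A \emph{(weakly) quasisupermodular game} consists of a nonempty set $N$ of players and, for each $i\in N$, a nonempty lattice $S_i$, a chain $C_i$ and a payoff function $f_i:S=\prod_jS_j\to C_i$, subject to two conditions.
\begin{enumerate}
\item Each function $f_i(\cdot,s_{-i}):S_i\to C_i$ is (weakly) quasisupermodular.
\item (Single crossing.) For $u\le v$ in $S_i$ and $s\le t$ in $S$, the inequality $f_i(u,s_{-i})\le f_i(v,s_{-i})$ implies $f_i(u,t_{-i})\le f_i(v,t_{-i})$, and likewise with both inequalities strict.
\end{enumerate}
\end{df}

A game is \emph{supermodular} if its payoffs are real, are supermodular in own strategy, and have increasing differences in own and opponents' strategies. Such a game is quasisupermodular.

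Fix a weakly quasisupermodular game. The \emph{best response sets} are
\[R_i(s)=\argmax_{u\in S_i}f_i(u,s_{-i}),\]
and $E=\Fix(R)$ is the set of (pure) \emph{Nash equilibria}. Strategies $u,v\in S_i$ are \emph{equivalent} if $f_i(u,s_{-i})=f_i(v,s_{-i})$ for all $s\in S$. Equivalent strategies may affect the other players differently.

The next lemma comes from the proof of \cite[Theorem 4.11]{YuG}.

\begin{lm}\label{lm:asc}
Each $R_i:S\to 2^{S_i}$ is ascending.
\end{lm}
\begin{proof}
Let $s\le t$, $u\in R_i(s)$ and $v\in R_i(t)$. If $u\wedge v\notin R_i(s)$, then \eqref{eq:w1} gives $f_i(u\vee v,s_{-i})>f_i(v,s_{-i})$. Single crossing carries this inequality to $t$, which contradicts $v\in R_i(t)$. If $u\vee v\notin R_i(t)$, then \eqref{eq:w2} gives $f_i(u\wedge v,t_{-i})>f_i(u,t_{-i})$. Single crossing carries this inequality to $s$, which contradicts $u\in R_i(s)$.
\end{proof}

\begin{lm}\label{lm:equiv}
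Assume that $S$ is bounded and $C_i$ is $\kappa$-short. Then every monotone $\kappa$-sequence in $R_i(S)$ has a tail of pairwise equivalent strategies. In particular, $R_i$ is $\kappa$-stationary.
\end{lm}
\begin{proof}
Let $\bot$ and $\top$ be the least and the largest element of $S$. Put $p(u)=f_i(u,\bot_{-i})$ and $q(u)=f_i(u,\top_{-i})$. Take $u\le v$ with $u\in R_i(s)$ and $v\in R_i(t)$, where $s$ and $t$ need not be comparable. From $f_i(u,t_{-i})\le f_i(v,t_{-i})$ we get $q(u)\le q(v)$. Also $p(u)\ge p(v)$, since otherwise $f_i(u,s_{-i})<f_i(v,s_{-i})$. So $p$ and $q$ are monotone along the given sequence, and both are constant on a tail.

Let $u\le v$ belong to this tail, and let $r\in S$. As $p(u)=p(v)$, single crossing gives $f_i(u,r_{-i})\le f_i(v,r_{-i})$. Strict inequality would force $q(u)<q(v)$. Hence $u$ and $v$ are equivalent, and so $R_i^{-1}(u)=R_i^{-1}(v)$.
\end{proof}

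\begin{thm}\label{thm:main}
In a weakly quasisupermodular game, assume that every $S_i$ has $\kappa$-interpolation and every $C_i$ is $\kappa$-short.
\begin{enumerate}
\item\label{it:complete} If all best response sets are nonempty complete lattices, then $E$ is a nonempty complete lattice.
\item\label{it:lambda} Let $\lambda\ge\kappa$. If every $S_i$ is bounded and all best response sets have $\lambda$-interpolation, then $E$ is nonempty and has $\lambda$-interpolation.
\end{enumerate}
\end{thm}
\begin{proof}
Part \ref{it:lambda} follows from Theorem \ref{thm:fix} and Lemmas \ref{lm:asc} and \ref{lm:equiv}. Taking all $\lambda\ge\kappa$ gives Part \ref{it:complete} for bounded strategy lattices. We reduce the general case to this one.

Fix $i$. By Lemma \ref{lm:asc}, the map $M(s)=\max R_i(s)$ is increasing. Let $(s^\alpha)$ be an increasing $\kappa$-sequence in $S$. If $\alpha<\beta$ and $M(s^\alpha)<M(s^\beta)$, then $M(s^\beta)\notin R_i(s^\alpha)$, so
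\[f_i(M(s^\beta),s^\alpha_{-i})<f_i(M(s^\alpha),s^\alpha_{-i}).\]
By single crossing, the same holds with $s^0_{-i}$ in place of $s^\alpha_{-i}$. Thus $f_i(M(s^\alpha),s^0_{-i})$ is decreasing in $\alpha$, and it drops whenever $M(s^\alpha)$ changes. As $C_i$ is $\kappa$-short, $M(s^\alpha)$ is eventually constant.

The lattice $S$ is $\kappa$-directed upwards. By Lemma \ref{lm:stab}, $M$ has a constant value $b_i$ above some $s_*$. Then $M(s)\le M(s\vee s_*)=b_i$ for all $s$. The dual argument, applied to $\min R_i$, gives $a_i\in S_i$ with $R_i(S)\subset[a_i,b_i]$.

Each interval $[a_i,b_i]$ is a bounded sublattice with $\kappa$-interpolation. Restricting the game to these intervals preserves the best response sets and the set $E$. The bounded case now applies.
\end{proof}

The following theorem has hypotheses on strategy sets and payoffs only.

\begin{thm}\label{thm:order}
In a weakly quasisupermodular game, assume that every $S_i$ is bounded and $\kappa$-complete, every $C_i$ is $\kappa$-short, and every function $f_i(\cdot,s_{-i})$ is upper $\kappa$-chain subcomplete. Then $E$ is nonempty and has $\kappa$-interpolation. If, in addition, each class of equivalent strategies is $\kappa$-short, then $E$ is a complete lattice.
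\end{thm}
\begin{proof}
By Theorem \ref{thm:max}, each best response set is nonempty and $\kappa$-complete, so it has $\kappa$-interpolation. Theorem \ref{thm:main}(\ref{it:lambda}) gives the first assertion.

Assume the additional hypothesis. By Lemma \ref{lm:equiv}, a strictly monotone $\kappa$-sequence in $R_i(s)$ would have a tail inside one equivalence class. So $R_i(s)$ is $\kappa$-short, and it is a nonempty complete lattice by Lemma \ref{lm:short}. Theorem \ref{thm:main}(\ref{it:complete}) finishes the proof.
\end{proof}

\begin{rk}
Take $\kappa$ larger than the cardinalities of all $S_i$ and $C_i$. Then all shortness conditions hold automatically, and $\kappa$-interpolation of $S_i$ means completeness. For quasisupermodular games, Theorem \ref{thm:order} becomes \cite[Theorem 6.8]{YuQ}. Theorem \ref{thm:main}(\ref{it:complete}) becomes the consequence of \cite[Theorem 1.3]{YuZ} for weakly quasisupermodular games. It covers \cite[Theorem 6.13]{YuQ} and \cite[Theorem 4.11]{YuG}, whose proofs show that the best response sets are nonempty complete lattices. With real payoffs, one may instead take $\kappa=\aleph_1$, whatever the size of the strategy sets.
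\end{rk}

In the topological setting of \cite{Zhou,Cal}, compactness can be weakened in a similar way. Recall that the interval topology is the coarsest one in which all sets $\{x:x\ge a\}$ and $\{x:x\le a\}$ are closed.

\begin{cor}
In a weakly quasisupermodular game with real payoffs, let each $S_i$ be bounded and carry a countably compact topology finer than the interval topology. Assume that every $f_i(\cdot,s_{-i})$ is upper semicontinuous. Then $E$ is nonempty. It is a complete lattice if each class of equivalent strategies is $\aleph_1$-short.
\end{cor}
\begin{proof}
Let $K$ be a nonempty closed sublattice of $S_i$, and let $A\le B$ be countable subsets of $K$. The closed sets $\{x\in K:x\ge a\}$ for $a\in A$ and $\{x\in K:x\le b\}$ for $b\in B$ have the finite intersection property. So they have a common point, and $K$ has $\aleph_1$-interpolation. This applies to $K=S_i$. It also applies to $K=R_i(s)$, because an upper semicontinuous real function on a nonempty countably compact space attains its maximum. Conclude as in the proof of Theorem \ref{thm:order}.
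\end{proof}

\begin{eg}
Let $N$ be arbitrary, and give each player a probability space $(\Omega_i,\mathcal F_i,\mu_i)$. Let $S_i$ be the lattice of all measurable functions $\Omega_i\to[0,1]$, ordered pointwise, and put
\[f_i(s)=\int_{\Omega_i} g_i\bigl(\omega,s_i(\omega),s_{-i}\bigr)\,d\mu_i(\omega).\]
Assume that $g_i(\omega,a,s_{-i})$ is bounded, jointly measurable in $(\omega,a)$ and upper semicontinuous in $a$, with increasing differences in $(a,s_{-i})$. The game is supermodular. By Fatou's lemma, Theorem \ref{thm:order} applies with $\kappa=\aleph_1$, so an equilibrium exists. No continuity in $s_{-i}$ is needed.

For the Borel sets of $[0,1]$, the lattice $S_i$ is not complete. Nor can one simply identify strategies that agree $\mu_i$-almost everywhere, since other players' payoffs may depend on the values of $s_i$ at single points.
\end{eg}

\section{Necessity of the hypotheses}\label{sec:sharp}

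We first show that interpolation is the exact condition on strategy lattices in Theorem \ref{thm:main}(\ref{it:complete}). The map $g$ in the proof is that of Davis \cite{Dav}. What has to be added is a payoff function, with values in a short chain, for which $g$ is the best response.

\begin{thm}\label{thm:converse}
For a nonempty lattice $L$, the following are equivalent.
\begin{enumerate}
\item\label{it:c1} $L$ has $\kappa$-interpolation.
\item\label{it:c2} In every quasisupermodular game with all $S_i=L$, with $\kappa$-short payoff chains, and whose best response sets are nonempty complete lattices, $E$ is a nonempty complete lattice.
\item\label{it:c3} Every two-player quasisupermodular game with $S_1=S_2=L$, with $\kappa$-short payoff chains, and whose best response sets are singletons, has a Nash equilibrium.
\end{enumerate}
For $\kappa=\aleph_1$, Condition \ref{it:c3} may be restricted to supermodular games with bounded real payoffs.
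\end{thm}
\begin{proof}
Condition \ref{it:c1} implies Condition \ref{it:c2} by Theorem \ref{thm:main}, and Condition \ref{it:c2} implies Condition \ref{it:c3}. Suppose that Condition \ref{it:c1} fails. Call a pair of small sets $A\le B$ with no element between them a \emph{gap}.

Choose a gap with $\mu=|A|$ minimal, and write $A=\{a'_\xi:\xi<\mu\}$. Recursively, minimality gives $c_\xi$ between $\{a_\eta:\eta<\xi\}$ and $B$, and we put $a_\xi=c_\xi\vee a'_\xi$. The sequence $(a_\xi)_{\xi<\mu}$ is increasing, and its range forms a gap with $B$. Keep this range fixed, choose $B$ of minimal cardinality forming a gap with it, and argue dually. We get a gap formed by an increasing sequence $(a_\xi)_{\xi<\mu}$ and a decreasing sequence $(b_\eta)_{\eta<\nu}$. Their terms form a small chain $W$.

Define $g:L\to W$ as follows. If some $a_\xi$ is not below $t$, let $g(t)$ be the first such term. Otherwise some $b_\eta$ is not above $t$, and $g(t)$ is the first such term. Clearly $g(t)\ne t$. To see that $g$ is increasing, let $t\le t'$. If the first rule applies to $t'$, it applies to $t$ with an index no larger. If the second rule applies to $t$, it applies to $t'$ with an index no larger. In the remaining case, $g(t)$ is some $a_\xi$ and $g(t')$ is some $b_\eta$.

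Enumerate $W=\{w_\xi:\xi<\theta\}$ with $\theta=|W|$. For $u,t\in L$, put
\[e_\xi(u,t)=\one[u\ge w_\xi]\,\one[g(t)\ge w_\xi]+\one[u\le w_\xi]\,\one[g(t)\le w_\xi].\]
The indicators of $\{u:u\ge w\}$ and $\{u:u\le w\}$ are supermodular on any lattice, so $e_\xi$ is supermodular in $u$. In each summand the two factors are monotone in the same direction, so $e_\xi$ has increasing differences. Moreover $e_\xi(u,t)\le e_\xi(g(t),t)$, with strict inequality if $w_\xi=g(t)\ne u$.

View $e=(e_\xi)_{\xi<\theta}$ as a map to the group $\Z^\theta$ with the lexicographic order. This total order is translation invariant and extends the product order. Hence $e$ is quasisupermodular in $u$ and satisfies single crossing, and $g(t)$ is the only maximizer of $e(\cdot,t)$.

The value $e(u,t)$ is determined by $g(t)$, an initial segment of $W$ and a final segment of $W$. Since $W$ is the union of a small well-ordered set and a small reversely well-ordered set, it has fewer than $\kappa$ such segments. So the range of $e$ is small, and we take it as the payoff chain. When $\kappa=\aleph_1$, we have $\theta\le\omega$, and we may use the bounded real function $\sum_\xi2^{-\xi}e_\xi$ instead of $e$.

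Let $f_1(s)=e(s_1,s_2)$ and $f_2(s)=e(s_2,s_1)$. An equilibrium satisfies $s_1=g(s_2)$ and $s_2=g(s_1)$. Both strategies lie in the chain $W$, say $s_1\le s_2$. Then $s_2=g(s_1)\le g(s_2)=s_1$, so $s_1$ is a fixed point of $g$. There is none, so Condition \ref{it:c3} fails.
\end{proof}

The remaining examples concern the other hypotheses, for $\kappa=\aleph_1$. As usual, $\omega_1$ is the chain of countable ordinals.

\begin{eg}[Payoff chains]
Let $L$ be $\omega_1$ followed by a reversed copy of $\omega_1$. This chain is bounded and $\aleph_1$-complete, but it lacks $\aleph_2$-interpolation. By Theorem \ref{thm:converse} for $\aleph_2$, it carries a quasisupermodular game with unique best responses and no equilibrium. So shortness of the $C_i$ cannot be omitted from Theorem \ref{thm:main}.
\end{eg}

\begin{eg}[Boundedness]
Let $S_1=S_2=\omega_1$. For each $t\in\omega_1$, choose a strictly increasing map $\varphi_t$ from the countable chain $[0,t+1]$ to $\R$. A player who uses $u$ against $t$ receives $\varphi_t(\min\{u,t+1\})$. For $u<v$, the strategy $v$ is always at least as good as $u$, and it is strictly better exactly when $u\le t$. So single crossing holds, and distinct strategies are not equivalent. The upper level sets are final segments. All hypotheses of Theorems \ref{thm:main}(\ref{it:lambda}) (with $\lambda=\aleph_1$) and \ref{thm:order} hold except boundedness. Every best response to $t$ exceeds $t$, so $E$ is empty.
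\end{eg}

\begin{eg}[Equivalent strategies]
A single player chooses from the complete chain $\omega_1+1$ and receives $0$ at the largest element and $1$ elsewhere. The first assertion of Theorem \ref{thm:order} applies, but $E=\omega_1$ is not a complete lattice.
\end{eg}

Finally, one may ask whether the mere existence of best responses suffices on complete lattices. It does when each $S_i$ is a finite product of complete chains, by a selection theorem of Kukushkin \cite{Kuk}. For abstract correspondences on general complete lattices it does not, by results of Duffus, Laflamme, Pouzet and Woodrow \cite{DLPW}. The last example shows that real supermodular payoffs do not repair this.

\begin{eg}[Best response sets]
Let $S_1=S_2=L=\prod_{n\ge0}\{0,\dots,2^n-1\}$, a complete lattice, and let
\[Z=\{z\in L: z_{n+1}\in\{2z_n,2z_n+1\}\text{ for all }n\}.\]
Two elements of $Z$ that differ at one index differ at all later ones. Fix a nonprincipal ultrafilter $\mathcal U$ on $\N$. Put $h(u)=1$ if $\{n:u_n=z_n\}\in\mathcal U$ for some $z\in Z$, and $h(u)=0$ otherwise. For any $u,v\in L$, the pair $(u\wedge v,u\vee v)$ agrees with $(u,v)$ or with $(v,u)$ on a set in $\mathcal U$. Hence $h(u\wedge v)+h(u\vee v)=h(u)+h(v)$.

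When Player 1 uses $u$ and Player 2 uses $t$, the payoffs are
\begin{align*}
f_1(u,t)&=-h(u)-\sum_{n\ge0}8^{-n}(u_{n+1}-2t_n)(u_{n+1}-2t_n-1),\\
f_2(u,t)&=-\sum_{n\ge0}8^{-n}(u_n-t_n)^2.
\end{align*}
This is a supermodular game with bounded nonpositive payoffs. The only best response of Player 2 is $t=u$.

Given $t$, define $u^0,u^1\in L$ by $u^\epsilon_{n+1}=2t_n+\epsilon$. Suppose that $h(u^0)=h(u^1)=1$, with witnesses $z^0,z^1\in Z$. Then $z^0_{n+1}=2t_n$ and $z^1_{n+1}=2t_n+1$ for infinitely many $n$. For each such $n$, the two sequences agree at $n$ and differ at $n+1$, which can happen only once. So $f_1(u^0,t)=0$ or $f_1(u^1,t)=0$. Thus Player 1 always has a best response, with payoff $0$.

An equilibrium would satisfy $t=u$ and $f_1(u,u)=0$. This forces both $u\in Z$ and $h(u)=0$, which is impossible.
\end{eg}

\begin{thebibliography}{99}
\bibitem{BORW} \L. Balbus, W. Olszewski, K. Reffett and \L. Wo\'zny. Iterative monotone comparative statics. Working paper, 2022.
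\bibitem{Cal} F. L. Calciano. Games with complementarities. CORE Discussion Paper, 2007.
\bibitem{CH} S. Carl and S. Heikkil\"a. \emph{Fixed Point Theory in Ordered Sets and Applications}. Springer, 2011.
\bibitem{CKK} Y.-K. Che, J. Kim and F. Kojima. Monotone comparative statics without lattices. arXiv:1911.06442, version of March 2026.
\bibitem{Dav} A. C. Davis. A characterization of complete lattices. \emph{Pacific J. Math.} 5 (1955), 311--319.
\bibitem{DLPW} D. Duffus, C. Laflamme, M. Pouzet and R. Woodrow. Convex sublattices of a lattice and a fixed point property. \emph{Contrib. Discrete Math.} 8 (2013), no.~1, 1--30.
\bibitem{Ech} F. Echenique. A short and constructive proof of Tarski's fixed-point theorem. \emph{Internat. J. Game Theory} 33 (2005), 215--218.
\bibitem{Kuk} N. S. Kukushkin. On the existence of monotone selections. MPRA Paper 15845, 2009.
\bibitem{MR} P. Milgrom and J. Roberts. Rationalizability, learning, and equilibrium in games with strategic complementarities. \emph{Econometrica} 58 (1990), 1255--1277.
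\bibitem{MS} P. Milgrom and C. Shannon. Monotone comparative statics. \emph{Econometrica} 62 (1994), 157--180.
\bibitem{Tar} A. Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific J. Math.} 5 (1955), 285--309.
\bibitem{VZ} T. Van Zandt. Interim Bayesian Nash equilibrium on universal type spaces for supermodular games. \emph{J. Econom. Theory} 145 (2010), 249--263.
\bibitem{Vei} A. F. Veinott. Lattice programming: qualitative optimization and equilibria. Unpublished notes, 1992.
\bibitem{YuQ} L. Yu. Nash equilibria of quasisupermodular games. arXiv:2406.13783, 2024.
\bibitem{YuG} L. Yu. Nash equilibria of games with generalized complementarities. arXiv:2407.00636, 2024.
\bibitem{YuZ} L. Yu. Generalization of Zhou fixed point theorem. arXiv:2407.17884, 2024.
\bibitem{YuO} L. Yu. Order-theoretical fixed point theorems for correspondences and application in game theory. arXiv:2407.18582, 2024.
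\bibitem{Zhou} L. Zhou. The set of Nash equilibria of a supermodular game is a complete lattice. \emph{Games Econom. Behav.} 7 (1994), 295--300.
\end{thebibliography}
\end{document}
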